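# Speculation, common knowledge, and finite models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent knows a formula speculatively if it holds however the facts outside her awareness are filled in. We add common knowledge to the logic of speculative knowledge on multi-agent S5 models, and let speculation range either over all such models or over the finite ones. The two logics differ, and both are decidable. Provided that certain spare atoms lie outside the agents' awareness, each expresses exactly the awareness bisimulation invariant properties definable in the modal μ-calculus. With awareness action models, each is exactly as expressive as the μ-calculus. Our main result is a maximality theorem for finite S5 models: the dynamic logic is the largest bisimulation invariant fragment of monadic second-order logic that is closed under its operators. Adding any new bisimulation invariant property lets agents express something that is not monadic second-order. Whether the closure assumption can be dropped remains open.

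## 1. INTRODUCTION

*Motivating example.* Consider two agents and an atom $p$. Call a step *forward* if it leads from a $p$-state to a $\neg p$-state that agent 1 cannot distinguish from it, or from a $\neg p$-state to a $p$-state that agent 2 cannot distinguish from it. A *backward* step is the reverse of a forward step.

An agent who is unaware of an atom $y$ can speculate that $y$ holds somewhere, and that it is common knowledge that every $y$-state has a backward step to a $y$-state. This speculation succeeds exactly when there is an infinite backward path. Her unawareness of $y$ has given her a greatest fixpoint.

Now suppose that forward steps are possible everywhere, but that there is no infinite backward path. This can happen only in an infinite model, since a forward cycle can be traversed backwards. An agent who is also unaware of $p$ considers it speculatively possible if speculation ranges over all S5 models. She speculatively knows it to be false if speculation ranges over finite ones.

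Van Ditmarsch, French, Velázquez-Quesada and Wáng [12] asked which notion of knowledge is appropriate for agents with limited awareness. They found that speculative and explicit knowledge are equally expressive, and observed that restricting the model class changes the meaning of speculation. The example shows that much more is at stake once common knowledge is present. How much can speculating agents express, and is there a principled place to stop adding operators?

*Our results.* We answer these questions for the class $\mathsf S$ of all S5 epistemic awareness models and the class $\mathsf F$ of finite ones.

1. On either class, speculation can be effectively eliminated in favour of fixpoints, and validity is decidable (Theorems 9 and 10).
2. Conversely, every awareness bisimulation invariant μ-calculus property is definable with common knowledge and three nested speculations, at states where no agent is aware of the spare atoms used (Theorem 12). With awareness action models one obtains exactly the μ-calculus, with no proviso (Theorem 18).
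3. On $\mathsf F$ the dynamic logic is maximal. Add to it a bisimulation invariant property over finitely many atoms. If the extended logic stays within monadic second-order logic (MSO), then the property was already definable (Theorem 19).

The third result is the main one. On $\mathsf S$ one can unravel a model and apply the Janin–Walukiewicz theorem. On $\mathsf F$ this is impossible, and the symmetry of accessibility also obstructs the known argument for finite directed graphs. We use speculation itself to get around this. It allows us to discard all but boundedly many requirements on each information set, and to replace an arbitrary property by a hereditary one that is determined by closed walks.

*Overview of the literature.* The models go back to Fagin and Halpern [14]; a related semantics is that of [16]. Awareness bisimulation and speculative knowledge are studied in [11, 12, 13]. Speculation is a form of bisimulation quantification [9, 15], whose connection with fixpoints rests on the work of Janin and Walukiewicz [17]. Section 8 gives a closer comparison.

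## 2. LOGICS FOR AWARENESS

Fix a countably infinite set $P$ of atoms and a finite non-empty set $N$ of agents. The letter $Q$ always denotes a finite subset of $P$.

**Definition 1 (Models)** *A* model *is a tuple $M=(S,R,\mathcal A,V)$ with an equivalence relation $R_i$ on $S$ for each agent, awareness sets $\mathcal A_i(s)\subseteq P$, and a valuation $V$. For $B\subseteq P$, the* $B$-label *of $s$ records which atoms of $B$ are true at $s$, and the sets $\mathcal A_i(s)\cap B$.*

We call the sets $R_i(s)$ *$i$-classes*. The *component* of $s$ consists of the states reachable from it. Throughout, $\mathcal C$ is $\mathsf S$ or $\mathsf F$, and a *property* is a class of pointed models from $\mathcal C$.

**Definition 2 (Bisimulations [12])** *Standard bisimilarity $\simeq_B$ is ordinary bisimilarity with respect to $B$-labels. An* awareness bisimulation *is a family of relations $(Z_B)_{B\subseteq P}$ such that, whenever $sZ_Bs'$, the two states have the same $B$-label, and for each agent $i$ every state of $R_i(s)$ is related by $Z_{B\cap\mathcal A_i(s)}$ to a state of $R'_i(s')$, and conversely. We then write $(M,s)\,\underline{\leftrightarrow}_B\,(M',s')$.*

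The relation $\simeq_B$ implies $\underline{\leftrightarrow}_B$, which implies $\underline{\leftrightarrow}_D$ for $D\subseteq B$.

**Definition 3 (Language and semantics)** *The language $\mathcal L^{SC}$ is given by*
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid A_i\varphi\mid K_i^E\varphi\mid K_i^S\varphi\mid C\varphi .$$
*Let $v(\varphi)$ be the set of atoms in $\varphi$. At a state $s$ of $M\in\mathcal C$:*

- *$A_i\varphi$ holds iff $v(\varphi)\subseteq\mathcal A_i(s)$;*
- *$K_i^E\varphi$ holds iff $A_i\varphi$ holds and $\varphi$ holds throughout $R_i(s)$;*
- *$K_i^S\varphi$ holds iff $(M',t')\models\varphi$ whenever $t\in R_i(s)$, $M'\in\mathcal C$ and $(M',t')\,\underline{\leftrightarrow}_{\mathcal A_i(s)}(M,t)$;*
- *$C\varphi$ holds iff $\varphi$ holds at the end of every path $s=s_0R_{i_0}s_1\cdots R_{i_{k-1}}s_k$, with $k\geq0$, such that $v(\varphi)\subseteq\mathcal A_{i_j}(s_j)$ for all $j<k$.*

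Thus $C$ is common knowledge as far as awareness reaches. We abbreviate $L_i^S\varphi=\neg K_i^S\neg\varphi$ and $L_i^E\varphi=A_i\varphi\wedge\neg K_i^E\neg\varphi$. For finite $X\subseteq P$ put
$$\mathrm{Pub}(X)=C\bigwedge_{i\in N,\,a\in X}A_ia,\qquad \mathrm{Un}_i(X)=\bigwedge_{a\in X}\neg A_ia .$$
The first formula says that $X$ is *public*: everybody is aware of $X$ throughout the component. On formulas over a public set, $K_i^E$ and $C$ are ordinary knowledge and common knowledge.

**Example 1** Let $\delta$ be the conjunction of $\mathrm{Pub}(\{p\})$, $\neg A_1y$, the formula $C((p\to L_1^E\neg p)\wedge(\neg p\to L_2^Ep))$, and
$$\neg L_1^S\Big(\mathrm{Pub}(\{p,y\})\wedge\neg C\neg y\wedge C\big(y\to[(p\to L_2^E(\neg p\wedge y))\wedge(\neg p\to L_1^E(p\wedge y))]\big)\Big).$$
This is the situation of the introduction, so $\delta$ has no finite model. It holds on $\mathbb N$, with only $p$ public, $p$ true at the even numbers, 1-classes $\{2k,2k+1\}$, and 2-classes $\{0\}$ and $\{2k+1,2k+2\}$. In a one-state model with empty awareness sets, $K_1^S\neg\delta$ is therefore false for $\mathsf S$ and true for $\mathsf F$.

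We compare $\mathcal L^{SC}$ with the μ-calculus and MSO. *Over $Q$*, these logics can test $Q$-labels and use the relations $R_i$ regardless of awareness.

We also interpret them on *graphs*, which have vertex labels from a finite alphabet and directed edges labelled by agents. Loops and parallel edges are allowed. An *S5 graph* is a graph whose relations are equivalences; a model with its $Q$-labels is an example. We write $[G]$ for the S5 graph obtained by taking the equivalence closure of each relation of $G$.

Homomorphisms preserve labels and edges. A *cover* is a homomorphism $\pi:H\to G$ such that every edge leaving $\pi(x)$ lifts to an edge leaving $x$. It is *two-way* if entering edges lift too. If $\pi$ is a two-way cover, or if it is a cover and $G$ is S5, then $\pi:[H]\to[G]$ is a cover. Bisimilar pointed graphs have a common cover, formed by the bisimilar pairs reachable from the pair of points.

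We use four known facts.

**(F1)** The μ-calculus has the finite model property over graphs, and its evaluation games are positionally determined. Every finite pointed graph is defined up to bisimilarity by a formula. Every formula is effectively equivalent to a Boolean combination of label tests and formulas $\Diamond_i\chi$. See [5].

**(F2)** The *ω-expansion* of $(G,v)$ is the tree of finite paths from $v$ with each step tagged by a natural number. From an MSO sentence $\chi$ one can compute a μ-formula $\chi^\vee$ that holds at $(G,v)$ iff the ω-expansion satisfies $\chi$ [17].

**(F3)** The μ-calculus is effectively closed under finite products. Suppose that a graph is built on pairs $(t,k)$, with $t$ a state and $k$ from a fixed finite set. Suppose that its vertices and labels are given by μ-conditions on $t$, and that an $i$-edge from $(t,k)$ to $(u,k')$ is present iff $tR_iu$ and a μ-condition on $t$, depending on $i,k,k'$, holds. Then each μ-formula at $(t,k)$ translates into one at $t$. As for product update [1], one uses a copy of each fixpoint variable for each $k$.

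**(F4)** Fix a class $\mathcal K$ of finite graphs. Consider graphs with one or two distinguished vertices, to be attached to other graphs at these vertices only. Write $X\approx Y$ if their distinguished vertices have the same labels and replacing an attached copy of $X$ by $Y$ never affects membership in $\mathcal K$. The attachment may identify the two vertices. If $\mathcal K$ is MSO-definable then it has *finite index*: $\approx$ has finitely many classes [8].

## 3. CERTIFICATES

**Definition 4 (Scheme)** *A* scheme *consists of a finite set of additional vertex colours, two basic modal formulas $\alpha,\beta$ over labels and colours, and a nondeterministic finite automaton that walks on coloured graphs. A transition stays at a vertex or crosses an edge in a specified direction. It may depend on the edge's agent and on the labels and colours at both ends. Some transitions are* marked. *Runs may start in any* configuration, *that is, at any vertex in any automaton state.*

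*A coloured graph is* safe *if no run takes infinitely many marked steps. A pointed graph* passes *the scheme if it has a safe colouring with $\alpha$ true at the point and $\beta$ true everywhere.*

*The scheme* certifies *a property $\Phi$ on $\mathcal C$ if every member of $\Phi$ passes, and $([H],w)\in\Phi$ for every passing graph $(H,w)$. For $\mathcal C=\mathsf F$ only finite $H$ are considered.*

A cover of a passing graph passes. A finite graph is safe iff no closed run contains a marked step.

**Lemma 5** *From a μ-formula one can compute a scheme that certifies it on both $\mathsf S$ and $\mathsf F$.*

PROOF. Put the formula $\varphi$ in negation normal form. In its evaluation game on an S5 graph, split each modal move into a move to the $i$-class and a choice of a state in that class. Fix a positional strategy for Verifier that wins from all her winning positions. The intended colour of $t$ records:

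- the set $W(t)$ of subformulas from which she wins at $t$;
- her choices at disjunctions;
- the set $D(t)$ of formulas $\Diamond_i\psi$ for which she wins at $R_i(t)$ and chooses $t$.

Let $\alpha$ require $\varphi\in W$. Let $\beta$ require that the literals in $W$ are true, and that $W$ is closed under conjuncts, chosen disjuncts and fixpoint unfolding. It also requires that:

- $\psi\in W$ whenever $\Box_i\psi\in W$ or $\Diamond_i\psi\in D$;
- a vertex and its $i$-successors have the same $\Box_i$-formulas in $W$;
- if $\Diamond_i\psi\in W$, then $\Diamond_i\psi\in D$ at some $i$-successor.

The automaton follows plays through formulas in $W$, respecting the chosen disjuncts. At $\Box_i\psi$ it crosses any number of $i$-edges, in either direction, and continues with $\psi$. At $\Diamond_i\psi$ it does the same, but may continue only where $\Diamond_i\psi\in D$. Its state also stores a fixed odd priority. It refuses unfoldings of higher priority and marks those of that priority.

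The intended colouring is safe because the strategy wins. Conversely, a passing colouring of $H$ gives Verifier a strategy on $[H]$: follow the chosen disjuncts and move to vertices selected by $D$. She never loses a finite play. An infinite lost play would have a tail followed by a run with infinitely many marks. ∎

**Proposition 6** *From a scheme and $\mathcal C$ one can compute a μ-formula that holds at $(G,v)$ iff $(G,v)$ is bisimilar to a passing graph. For $\mathcal C=\mathsf F$, both graphs are required to be finite.*

PROOF. For $\mathsf S$, express passing by an MSO sentence $\chi$. The formula $\chi^\vee$ works, since it is bisimulation invariant and ω-expansions are covers.

For $\mathsf F$, let $\chi_0$ say of a coloured tree that $\alpha$ holds at the root, $\beta$ holds everywhere, and no run that is infinite forwards *or backwards* has infinitely many marks. Let $\chi$ say that some colouring satisfies $\chi_0$. We claim that $\chi^\vee$ works.

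In a finite safe graph the number of marks on a run is bounded, and its ω-expansion inherits the bound. So a graph bisimilar to a finite passing graph satisfies $\chi^\vee$.

Conversely, let a finite $(G,v)$ satisfy $\chi^\vee$, and colour its ω-expansion to satisfy $\chi_0$. As $\chi_0$ is inherited by covers, this coloured tree satisfies $\chi_0^\vee$. It also satisfies the characteristic formula of $(G,v)$. By (F1), some finite coloured $(H,w)$ satisfies both formulas. Its unravelling $U$ satisfies $\chi_0$ and has finitely many subtrees $U_x$ up to isomorphism.

*Claim. The number of marks on a finite run in $U$ is bounded.*

Write $(x,q)\Rightarrow(y,q')$ if a run inside $U_x$ leads from the first configuration to the second and contains a mark. A $\Rightarrow$-chain cannot contain $(x,q)$ and later $(y,q)$ with $U_x\cong U_y$, since we could repeat that run forever through the isomorphism. So the length $d(x,q)$ of the longest chain from $(x,q)$ is bounded. A run inside $U_x$ from $(x,q)$ to $(y,q')$ gives $d(y,q')\leq d(x,q)$, strictly if it has a mark. Define $e(x,q)$ in the same way for reversed runs.

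Closed runs have no marks, so we may assume that no configuration is repeated. Let $m$ be the number of automaton states. A *loop at $x$* is a run inside $U_x$ from some $(x,q)$ to some $(x,q')$. Its *weight* is $d(x,q)+e(x,q')$. We show, by induction on length, that a loop of weight $r$ has at most $b(r)$ marks, where $b(0)=0$ and $b(r+1)=m(b(r)+2)$.

The loop has fewer than $m$ parts. Each is a stationary step, or consists of a step down, an inner loop at a child, and a step up. An inner loop has weight at most $r$, and less than $r$ if some mark lies outside it. If all marks lie in one inner loop, apply the induction hypothesis to it. Otherwise, if there is any mark, then $r\geq1$ and all inner loops have smaller weight. This gives the bound $m(b(r-1)+2)$.

Next consider a run inside $U_x$ that starts at $x$. Along the branch to its endpoint it splits into blocks, each a loop followed by a step down, and a final loop. No block increases $d$, and each block with a mark decreases it. So these runs have boundedly many marks. The same holds, using $e$, for runs inside $U_x$ that end at $x$. Every finite run splits at its highest vertex into two such runs. This proves the claim.

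Let $f(x,q)$ be the largest number of marks on a run from $(x,q)$. Identify vertices of $U$ that lie over the same vertex of $H$ and have the same function $f(x,\cdot)$. The quotient is a finite cover of $H$, so it is bisimilar to $(G,v)$ and satisfies $\alpha$ and $\beta$ as required. Each automaton step in it is the image of a step in $U$. Hence $f$ never increases along a run and decreases at each mark, and the quotient is safe. ∎

## 4. ELIMINATING SPECULATION

We first turn awareness bisimilarity into ordinary bisimilarity.

**Definition 7 (View graph)** *The graph $\mathcal V_Q(M)$ has the vertices $x=(t,B,k)$, where $t\in S$, $B\subseteq Q$ and $k\in N\cup\{*\}$. The label of $x$ consists of $B$, $k$ and the $B$-label of $t$. Put $\ell_i(x)=B$ if $k=i$, and $\ell_i(x)=B\cap\mathcal A_i(t)$ otherwise. The $i$-successors of $x$ are the vertices $(u,\ell_i(x),i)$ with $u\in R_i(t)$.*

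Note that $B\cap\mathcal A_i(t)\subseteq\ell_i(x)\subseteq B$, and that $\ell_i$ has the same value at both ends of an $i$-edge.

**Lemma 8** *For $B\subseteq Q$, we have $(M,s)\,\underline{\leftrightarrow}_B\,(M',s')$ iff $(s,B,*)$ and $(s',B,*)$ are bisimilar.*

PROOF. From left to right, relate $(t,D,k)$ to $(t',D,k)$ if $t\,\underline{\leftrightarrow}_D\,t'$ and, when $k\in N$, each state in either $k$-class is $\underline{\leftrightarrow}_D$-related to one in the other. This is a bisimulation.

Conversely, put $tZ_Dt'$ if $(t,E,k)$ and $(t',E,k)$ are bisimilar for some $E\supseteq D$ and some $k$. The first inclusion noted above makes this an awareness bisimulation. ∎

**Theorem 9 (Elimination)** *From $\mathcal C$ and a μ-formula $\varphi$ over $Q$ one can compute a μ-formula $\varphi^\circ$ such that, for all $M\in\mathcal C$, states $t$ and sets $B\subseteq P$, the following are equivalent:*

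1. *$\varphi$ holds at some $(M',t')\,\underline{\leftrightarrow}_B\,(M,t)$ with $M'\in\mathcal C$;*
2. *$\varphi^\circ$ holds at $(t,B\cap Q,*)$ in $\mathcal V_Q(M)$.*

PROOF. Take a scheme certifying $\varphi$. Adapt it to view graphs: the colour of a vertex now includes a complete $Q$-label extending the visible one, and the scheme reads these complete labels. Let $\varphi^\circ$ be given by Proposition 6.

Assume (1). With the complete labels of $M'$, the graph $\mathcal V_Q(M')$ covers $M'$. It therefore passes at $(t',B\cap Q,*)$, and Lemma 8 gives (2).

Assume (2). Taking a common cover, we obtain a passing $(H,w)$ that covers $\mathcal V_Q(M)$, with $w$ over $(t,B\cap Q,*)$. It is finite if $\mathcal C=\mathsf F$. Let the vertex $x$ lie over $(t_x,B_x,k_x)$. Make $[H]$ into a model $M'$ by using the guessed $Q$-labels and copying truth and awareness of all other atoms from $t_x$. Then $(M',w)\models\varphi$.

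Put $xZ_Dt_x$ whenever $D\cap Q\subseteq B_x$. Related states have the same $D$-label. If $z$ is in the $i$-class of $x$, then $t_z\in R_i(t_x)$ and
$$D\cap\mathcal A_i(t_x)\cap Q\subseteq\ell_i(x)=\ell_i(z)\subseteq B_z .$$
Moreover, every state of $R_i(t_x)$ is some such $t_z$. So this is an awareness bisimulation, and $wZ_Bt$. ∎

**Theorem 10** *On each of $\mathsf S$ and $\mathsf F$, every $\varphi\in\mathcal L^{SC}$ is invariant under $\underline{\leftrightarrow}_{v(\varphi)}$ and effectively equivalent to a μ-formula over $v(\varphi)$. Validity is decidable.*

PROOF. Use induction on $\varphi$. The formula $C\psi$ translates as $\nu X.\,\psi\wedge\bigwedge_i(A_i\psi\to\Box_iX)$. It is invariant, as is $K_i^E\psi$, because the steps it inspects retain all of $v(\psi)$.

By Theorem 9, $L_i^S\psi$ holds at $s$ iff $\psi^\circ$ holds at $(t,\mathcal A_i(s)\cap v(\psi),*)$ for some $t\in R_i(s)$. This is μ-definable by (F3) and invariant by Lemma 8. The other cases are immediate.

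Any two pointed S5 models are related by $\underline{\leftrightarrow}_\emptyset$. So $\varphi$ is satisfiable in $\mathcal C$ iff $\varphi^\circ$ holds at $(t,\emptyset,*)$ in the view graph of a one-state model. ∎

## 5. EXPRESSIVITY

For the converse we express schemes in $\mathcal L^{SC}$. Fix a scheme and a finite set $X$ of atoms coding labels and colours. Let $Y$ and $Z$ be further disjoint sets, each with one atom per automaton state. Their valuations code sets of configurations, which we also call $Y$ and $Z$.

**Lemma 11** *There is a formula $\mathrm{Safe}_i$, with two nested speculations, that holds at a state satisfying $\mathrm{Pub}(X)\wedge\mathrm{Un}_i(Y\cup Z)$ iff the coloured component coded by $X$ is safe.*

PROOF. Let $\mathrm{Sep}$ say that $Z$ meets $Y$, that $Z$ is closed under automaton steps, and that no marked step leads from $Z$ into $Y$. When $X\cup Y\cup Z$ is public this can be written with $K_j^E$ and $C$, since accessibility is symmetric. Define $\mathrm{Safe}_i$ as
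$$K_i^S\Big(\big(\mathrm{Pub}(X\cup Y)\wedge\mathrm{Un}_i(Z)\wedge\neg C\neg\bigvee Y\big)\to L_i^S\big(\mathrm{Pub}(X\cup Y\cup Z)\wedge\mathrm{Sep}\big)\Big).$$
Speculation preserves the component up to standard bisimilarity over any public set. It permits arbitrary changes to the truth and awareness of atoms of which the agent is currently unaware.

Suppose that the component is safe. Then so is every bisimilar component. In such a component, any non-empty $Y$ contains a configuration from which no run ends with a marked step into $Y$; otherwise we could concatenate such runs forever. The set $Z$ of configurations reachable from it satisfies $\mathrm{Sep}$.

Suppose instead that some run has infinitely many marks, and let $Y$ consist of the targets of its marked steps. From every configuration in $Y$, some run ends with a marked step into $Y$. This remains true in every component bisimilar over $X\cup Y$, and it excludes $\mathrm{Sep}$. ∎

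**Theorem 12 (Expressive completeness)** *Let $\Phi$ be μ-definable over $Q$ and invariant under $\underline{\leftrightarrow}_Q$ on $\mathcal C$. There are a finite set of spare atoms outside $Q$ and a formula of $\mathcal L^{SC}$, with at most three nested speculations, that agrees with $\Phi$ at every state of a model in $\mathcal C$ where no agent is aware of a spare atom.*

PROOF. By invariance and Theorem 9, $\Phi$ holds at $s$ iff a fixed μ-formula holds at $(s,Q,*)$. By (F1) it suffices to express a formula $\Diamond_i\chi$ at that vertex. Distinguishing cases, we may fix $B=\mathcal A_i(s)\cap Q$.

Let $\Psi$ hold at $t$ iff $B\subseteq\mathcal A_i(t)$ and $\Diamond_i\chi$ holds at $(t,B,*)$. This is μ-definable over $B$ and invariant under $\underline{\leftrightarrow}_B$. If $t\in R_i(s)$ and $B\subseteq\mathcal A_i(t)$, then $(t,B,*)$ and $(s,Q,*)$ have the same $i$-successors, and $s$ itself is such a $t$. So we must express that $\Psi$ holds somewhere in $R_i(s)$.

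Take a scheme certifying $\Psi$. Let $X$ consist of spare atoms $\hat p$ and $\hat p_j$, for $p\in B$ and $j\in N$, and spare atoms coding colours. Obtain $\hat\alpha$ and $\hat\beta$ by reading $\hat p$ for $p$, $\hat p_j$ for $A_jp$, and $K_j^E$ for $\Box_j$. Let $\hat\beta$ also require a valid colour code. Put
$$\mathrm{Link}=\bigwedge_{p\in B}C\Big((p\leftrightarrow\hat p)\wedge\bigwedge_{j\in N}(A_jp\leftrightarrow\hat p_j)\Big),$$
$$\theta=\mathrm{Pub}(X)\wedge\mathrm{Un}_i(Y\cup Z)\wedge\mathrm{Link}\wedge\hat\alpha\wedge C\hat\beta\wedge\mathrm{Safe}_i ,$$
where $Y$ and $Z$ are spare too. We claim that $L_i^S\theta$ is the required formula.

If $\Psi$ holds at $t\in R_i(s)$, code the $B$-labels and a passing colouring in $X$. Make $X$ public and make everybody unaware of $Y\cup Z$. Only spare atoms have changed, so this is a permitted speculation, and $\theta$ holds at $t$.

Conversely, let $\theta$ hold at $(M',t')\,\underline{\leftrightarrow}_{\mathcal A_i(s)}(M,t)$. Let $\hat M$ be the component of $t'$ with its $B$-labels read from $X$. By Lemma 11 it passes the scheme, so $(\hat M,t')$ satisfies $\Psi$. For $D\subseteq B$, put $uZ_Du$ if $u$ is reachable from $t'$ in $M'$ by steps whose agents are aware of all of $D$. By $\mathrm{Link}$, this is an awareness bisimulation between $\hat M$ and $M'$. Hence $\Psi$ holds at $(M',t')$, and therefore at $(M,t)$. ∎

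**Corollary 13** *On $\mathsf S$, a $\simeq_Q$-invariant property is MSO-definable over $Q$ iff it is μ-definable over $Q$. Hence Theorem 12 applies on $\mathsf S$ to all $\underline{\leftrightarrow}_Q$-invariant MSO properties over $Q$.*

PROOF. If $T$ is the ω-expansion of $(M,s)$, then $[T]$ covers $M$ and is MSO-definable in $T$. Apply (F2). ∎

Theorems 9, 10 and 12 also hold if all models, including speculated ones, satisfy awareness introspection, meaning that $\mathcal A_i$ is constant on $i$-classes. In Theorem 9, conjoin to $\varphi$ the statement that this holds for $Q$ throughout the component. The other atoms inherit it from $M$. The witnesses constructed in this section change awareness uniformly, so they preserve introspection.

## 6. CLOSED WALKS

This section prepares the maximality theorem. All graphs in it are finite.

**Definition 14** *A class of graphs is* hereditary *if it is closed under disjoint unions, homomorphic preimages, and images under surjective two-way covers. It is* amalgamating *if it is also closed under gluing two disjoint members at one vertex with the same label.*

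Subgraphs are homomorphic preimages. For graphs with two distinguished vertices, write $XY$ for concatenation and $X^*$ for reversal. The relation $\approx$ of (F4) respects both. Write $\mathrm{loop}(X)$ for the result of identifying the two vertices. A *walk* may cross edges in either direction, and we regard it as a path graph.

**Lemma 15** *Let $\mathcal G$ be hereditary, amalgamating and of finite index. Let $X$ be a graph. Let $T_1,T_2,T_3$ be graphs that share a vertex $u\notin X$ and otherwise meet each other and $X$ only in vertices of $X$. For $i\neq j$, obtain $X_{ij}$ from $X$ by adding two copies $u_i,u_j$ of $u$, where each $u_l$ is attached by fresh copies of the two $T_k$ with $k\neq l$. If every $X_{ij}$ is in $\mathcal G$, then so is $X\cup T_1\cup T_2\cup T_3$.*

PROOF. Regard $X_{ij}$ as leading from $u_i$ to $u_j$. A *chain from $i_1$ to $j_m$* is a concatenation $X_{i_1j_1}\cdots X_{i_mj_m}$ with $j_l\neq i_{l+1}$ for all $l<m$. Chains are in $\mathcal G$ by amalgamation. Every copy of $X$ in a chain, and every inner joint, is attached to copies of all three $T_k$.

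It suffices to find, for each $i$, a chain $w_i$ from $i$ to $i$ with $\mathrm{loop}(w_i)\in\mathcal G$. Indeed, gluing $\mathrm{loop}(w_1)$ to $\mathrm{loop}(w_2)$ at their base vertices gives a surjective two-way cover of $X\cup T_1\cup T_2\cup T_3$.

Fix $i$, and let $j,k$ be the other indices. The chains from $i$ to $j$ or $k$ form, modulo $\approx$, a finite semigroup $\mathcal S$. Choose a chain $w_0$ from $i$ to $i$ for which $\mathcal Sw_0$ has as few classes as possible. Put $w=w_0^*X_{jk}w_0$. Both $w$ and $w^*=w_0^*X_{kj}w_0$ lie in $\mathcal Sw_0$. By minimality $\mathcal Sw=\mathcal Sw_0$, so
$$w^*\approx hw\quad\text{for some }h\in\mathcal S .$$
Reversing gives $w\approx hwh^*$. Hence, for all $a\geq1$,
$$h^aw(h^*)^a\approx w,\qquad h^{a+1}w(h^*)^a\approx w^* .$$
Choose $n\geq1$ with $h^n\approx h^{2n}$. Then $w(h^*)^n\approx h^nw(h^*)^{2n}\approx w$, and so also $hw(h^*)^n\approx w^*$.

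In the chain $h^nw(h^*)^n$, name joints $p_a,q_b$, for $1\leq a,b\leq n$, so that the segment from $p_a$ to $q_b$ is $h^aw(h^*)^b$. Add a fresh parallel copy of the segment for each of the pairs $(a,a)$, each of the pairs $(a+1,a)$ with $a<n$, and the pair $(1,n)$. The result maps homomorphically to the chain, so it is in $\mathcal G$.

Replace the added copies by $w$ or $w^*$, according to the equivalences above. They now form a cycle through $p_1,q_1,p_2,\ldots,p_n,q_n,p_1$ consisting of $2n$ equally oriented copies of $w$. This subgraph is in $\mathcal G$, and it is a surjective two-way cover of $\mathrm{loop}(w)$. ∎

**Lemma 16** *Let $\mathcal G$ be as in Lemma 15. Then $G\in\mathcal G$ iff $\mathrm{loop}(W)\in\mathcal G$ for every closed walk $W$ of $G$, including those of length zero.*

PROOF. Necessity is closure under preimages. For sufficiency we show that every $H$ with a homomorphism to $G$ is in $\mathcal G$. Use induction on the number of *branch vertices*, those of degree at least three, and then on the number of edges.

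Without branch vertices, $H$ is a disjoint union of cycles and paths. A path $W$ is a subgraph of $\mathrm{loop}(WW^*)$, so the hypothesis applies.

Otherwise choose a branch vertex $u$. A *thread* is a path that leaves $u$ and continues through vertices of degree two until it meets a vertex of another degree. If a thread returns to $u$ or ends in a leaf, then $H$ is obtained by gluing that thread to a smaller graph at $u$, and we are done.

So let all threads end in other branch vertices. Delete $u$ and the interiors of its threads to obtain $X$. For a family $\mathcal D$ of sets of threads, form $X[\mathcal D]$ by adding, for each $D\in\mathcal D$, a copy of $u$ attached by fresh copies of the threads in $D$.

If $\mathcal D$ consists of the sets of size at most two, then $X[\mathcal D]$ maps to $G$ and has fewer branch vertices than $H$. So it is in $\mathcal G$. Add the other sets $D$ in order of size. At each step, partition $D$ into three non-empty parts and apply Lemma 15 with base $X[\mathcal D]$. Its premises hold because all proper subsets of $D$ are already present, so that the graphs in question map homomorphically to $X[\mathcal D]$. The final graph contains $H$. ∎

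**Proposition 17** *For every hereditary class $\mathcal K$ of finite index there is a scheme, with $\alpha=\top$, that a finite graph passes iff it belongs to $\mathcal K$.*

PROOF. We first obtain amalgamation. Call a non-empty set of rooted graphs with a common root label *consistent* if gluing finitely many copies of its members at their roots always gives a graph in $\mathcal K$. A *type* is a maximal consistent set. Types are closed under $\approx$, so there are finitely many.

For a type $F$, let $g_F$ be the gluing of representatives of all its $\approx$-classes. A rooted graph $X$ with the same root label belongs to $F$ iff gluing $X$ to $g_F$ gives a member of $\mathcal K$. For the nontrivial direction, take a gluing of members of $F\cup\{X\}$, replace the members of $F$ by representatives, and map repeated copies onto one.

Colour graphs by types that match the vertex labels. Let $\mathcal G$ consist of the coloured graphs that belong to $\mathcal K$ after $g_F$ has been attached at each vertex of colour $F$. This class is hereditary and has finite index.

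It is also amalgamating. Take a member of $\mathcal G$ with all its attachments, rooted at a vertex of colour $F$. Gluing another $g_F$ to the root gives a homomorphic preimage of it. So this rooted graph belongs to $F$, and any two such graphs may be glued.

Every $G\in\mathcal K$ has a colouring in $\mathcal G$. Visit its vertices in turn. The current graph, rooted at the visited vertex, forms a consistent singleton. Extend it to a type $F$ and attach $g_F$; this keeps the graph in $\mathcal K$. Conversely, a graph with a colouring in $\mathcal G$ is a subgraph of a member of $\mathcal K$.

It remains to detect *bad* closed walks, those whose loops are not in $\mathcal G$. Walks of length zero are not bad. For the others, badness depends only on the $\approx$-class for $\mathcal G$. A walk is bad iff its powers are bad, and some power has an idempotent class.

Let the automaton store a bad idempotent class $e$ and compute the class of the walk read so far. When that class is $e$, it may take a marked stationary step and restart the computation. A closed run with a mark traverses a closed walk of class $e$. Conversely, a suitable power of a bad closed walk gives such a run. By Lemma 16, the safe colourings are exactly those in $\mathcal G$. ∎

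## 7. DYNAMICS

### 7.1 Language and expressivity

We use the awareness action models of [12], with equivalence relations. Such a model $\mathsf M$ has finitely many actions. Each has a precondition, postconditions for finitely many atoms, and finite sets of atoms of which each agent becomes aware or unaware. The updated model consists of the pairs $(t,a)$ such that $t$ satisfies the precondition of $a$. Its relations are componentwise, and its labels are changed as $a$ prescribes.

The formula $[\mathsf M,a]\varphi$ holds at $t$ if the precondition of $a$ fails or $\varphi$ holds at $(t,a)$. Its atoms are those of $\varphi$ and $\mathsf M$. We write $\mathcal L^{SC\otimes}$ for the extended language.

**Theorem 18** *On each of $\mathsf S$ and $\mathsf F$, the language $\mathcal L^{SC\otimes}$ and the μ-calculus define the same properties.*

PROOF. The translation into the μ-calculus extends that of Theorem 10 by (F3).

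Conversely, let $\varphi$ be a μ-formula over $Q$. Add atoms $\hat p_j$, for $p\in Q$ and $j\in N$, to obtain $Q^+$. Replace each $A_jp$ in $\varphi$ by $\hat p_j$ and conjoin $\mathrm{Pub}(Q^+)$. The result is invariant under $\underline{\leftrightarrow}_{Q^+}$, so Theorem 12 gives a formula $\theta$ for it. Take a single, always executable action that assigns $\hat p_j:=A_jp$, makes $Q^+$ public, and makes everybody unaware of the spare atoms. Then $\varphi$ holds iff $\theta$ holds after this action. ∎

### 7.2 Maximality

For a property $\Phi$ over $Q$, let $\mathcal L^{SC\otimes}[\Phi]$ be the language with $\Phi$ as an additional atomic formula, where $v(\Phi)=Q$.

**Theorem 19 (Maximality)** *Let $\Phi$ be a $\simeq_Q$-invariant property of finite pointed S5 models, and let speculation range over $\mathsf F$. The following are equivalent:*

1. *$\Phi$ is definable in $\mathcal L^{SC\otimes}$;*
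2. *$\Phi$ is definable in the μ-calculus;*
3. *every formula of $\mathcal L^{SC\otimes}[\Phi]$ is MSO-definable on $\mathsf F$.*

*If they hold and $\Phi$ is $\underline{\leftrightarrow}_Q$-invariant, then $\Phi$ is definable in $\mathcal L^{SC}$, with spare atoms as in Theorem 12.*

Theorem 18 gives the equivalence of (1) and (2), and its translation shows that (2) implies (3). For the rest of this section assume (3).

We consider finite S5 graphs whose labels consist of a $Q$-label and some *tags*, which $\Phi$ ignores. One tag is $r$. Call such a graph *correct* if $\Phi$ holds at all its $r$-states. If $H\to G$ is a surjective cover of S5 graphs, then $H$ is correct iff $G$ is. We define two kinds of classes.

- With a tag $m_i$ for each agent, call a homomorphism $H\to M$ *admissible* if the image of each $i$-class contains all $m_i$-states of the $i$-class into which it is mapped. Let $\mathcal K_0$ consist of the $M$ such that every finite S5 graph with an admissible homomorphism to $M$ is correct.
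- For $n\geq1$, with tags $m_{i,k}$ for $1\leq k\leq n$, call $H$ *full* if every $i$-class contains an $m_{i,k}$-state for every $k$. Let $\mathcal K_n$ consist of the $M$ such that every full finite S5 graph with a homomorphism to $M$ is correct.

The tags of $H$ are always those pulled back from $M$. Intuitively, $m_i$ marks the possibilities that agent $i$ must retain.

**Lemma 20** *Each $\mathcal K_n$, for $n\geq0$, is MSO-definable.*

PROOF. Let $x$ be a new atom. Put
$$\gamma=\bigwedge_i\Box_i(m_i\to x)\ \text{ if }n=0,\qquad\gamma=\bigwedge_{i,k}\Diamond_i(m_{i,k}\wedge x)\ \text{ otherwise.}$$
We first show that $M\in\mathcal K_n$ iff the following holds.

> (†) For every finite S5 cover $M'\to M$ and every valuation of $x$ on $M'$ making $x\to\gamma$ true everywhere, the submodel $M'|x$ is correct.

For such $M'$ and $x$, the map $M'|x\to M$ is admissible if $n=0$, and $M'|x$ is full otherwise. So membership implies (†).

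Conversely, let $\pi:H\to M$ be as in the definition of $\mathcal K_n$. Start with the disjoint union of $H$ and $M$. For each $i$-class $c$ of $H$, and each state $u$ of its target class outside $\pi[c]$, add a copy of $u$. Put the copy in $c$ for agent $i$, and in the $j$-class of $u$ in $M$ for each $j\neq i$. The result $M'$ covers $M$. With $x$ true exactly on $H$, the formula $x\to\gamma$ holds everywhere and $M'|x=H$. So (†) implies membership.

Now code the labels of $M$ by a set $X$ of atoms outside $Q\cup\{x\}$. Let $M^X$ be the model on the frame of $M$ with this valuation, all other atoms false, and everybody aware of exactly $X$. Let $\mathsf M$ have one action for each label $a$, all indistinguishable to all agents. The precondition of $a$ says that $x$ holds and $X$ codes $a$. Its effect is to install the $Q$-label contained in $a$. Consider, for any agent $i$, the formula
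$$K_i^S\Big(\big(\mathrm{Pub}(X\cup\{x\})\wedge C(x\to\hat\gamma)\wedge\hat r\big)\to\bigwedge_a[\mathsf M,a]\Phi\Big),$$
where hats indicate reading tags from $X$ and $K_j^E$ for $\Box_j$.

This formula holds at every state of $M^X$ iff (†) holds. Indeed, a counterexample to (†) gives a speculation refuting it, by making $X\cup\{x\}$ public. A speculation refuting it is standardly bisimilar over $X$ to a state of $M^X$. Take a common cover and pull back $x$; by invariance of $\Phi$, this is a counterexample to (†).

By (3) the formula is MSO-definable, and $M^X$ is definable in $M$ without quantifiers. ∎

The next lemma shows that each agent needs to retain only boundedly many possibilities.

**Lemma 21** *There is an $n\geq1$ such that every $(M,s)\in\Phi$ can be tagged, with $r$ at $s$, so that $M$ is full and belongs to $\mathcal K_n$.*

PROOF. The class $\{G:[G]\in\mathcal K_0\}$ is MSO-definable. Let $n$ be the number of its $\approx$-classes of graphs with one distinguished vertex.

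Tag only $s$ with $r$, and tag every state with every $m_i$. Admissible homomorphisms are then covers, so $M\in\mathcal K_0$. Remove $m_i$-tags, for all agents, until no further tag can be removed without leaving $\mathcal K_0$. We claim that each $i$-class $c$ now has at most $n$ states tagged $m_i$.

Let these states be $t_1,\ldots,t_k$. For a function $g:\{1,\ldots,k\}\to\{1,\ldots,k\}$, define two tagged graphs.

- $M^g$ is $M$ with the $m_i$-tags in $c$ retained only at the states $t_{g(a)}$.
- $M_g$ consists of $k$ disjoint copies of $M$, with the copies of $c$ merged into one $i$-class. In copy $a$, only $t_{g(a)}$ retains its $m_i$-tag in $c$.

We show that
$$M_g\in\mathcal K_0\iff M^g\in\mathcal K_0 .$$
An admissible map into $M_g$, followed by the projection, is admissible into $M^g$ once the $m_i$-tags of its domain are adjusted. This proves the implication from right to left.

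For the other implication, let $H\to M^g$ be admissible. Take $k$ copies of $H$ and, for each $i$-class mapped into $c$, merge its $k$ copies. Disregarding $m_i$-tags, the result $H'$ is a surjective cover of $H$. Mapping copy $a$ of $H$ into copy $a$ of $M$ gives an admissible map $H'\to M_g$. So $H'$ is correct, and hence so is $H$.

In particular $M_{\mathrm{id}}\in\mathcal K_0$. Now $M_g=[G_g]$, where $G_g$ joins the $k$ tagged copies of $M$ by $i$-edges between their copies of $t_1$. Each copy is attached to the rest of $G_g$ at one vertex.

If $k>n$, two copies $a\neq b$ in $G_{\mathrm{id}}$ are equivalent. Replacing copy $b$ by copy $a$ gives $M_g\in\mathcal K_0$, where $g(b)=a$ and $g$ fixes all other indices. Hence $M^g\in\mathcal K_0$, and the tag of $t_b$ could have been removed. This contradiction proves the claim.

Finally, in each $i$-class put each of the tags $m_{i,1},\ldots,m_{i,n}$ on exactly one state, so that every $m_i$-state receives at least one. Then $M$ is full, and every homomorphism from a full graph to $M$ is admissible. After erasing the tags $m_i$ we have $M\in\mathcal K_n$. ∎

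PROOF OF THEOREM 19. Take $n$ from Lemma 21 and put $\mathcal K=\{G:[G]\in\mathcal K_n\}$. By Lemma 20 and (F4), this class has finite index.

It is hereditary. Closure under homomorphic preimages is immediate, and closure under disjoint unions holds because fullness and correctness are checked componentwise. Let $G'\to G$ be a surjective two-way cover with $G'\in\mathcal K$, and let a full $H$ map to $[G]$. The pairs in $H\times[G']$ with the same image in $[G]$ form an S5 graph that surjectively covers $H$. This graph is full and maps to $[G']$, so it is correct. Hence $H$ is correct.

Take the scheme for $\mathcal K$ from Proposition 17. Move the tags into its colours, let $\alpha$ be $r$, and conjoin $\bigwedge_{i,k}\Diamond_im_{i,k}$ to $\beta$. By Lemma 21, every member of $\Phi$ passes. If a finite $(H,w)$ passes, then $[H]$ is full and belongs to $\mathcal K_n$. So it is correct, and $([H],w)\in\Phi$. Thus the scheme certifies $\Phi$.

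Apply Proposition 6 to obtain a μ-formula over $Q$. It holds at all members of $\Phi$. If it holds at a finite model $(M,s)$, then some finite passing $(H,w)$ covers $(M,s)$. Then $([H],w)$ belongs to $\Phi$ and covers $(M,s)$, so $(M,s)\in\Phi$. This proves (2). The last assertion follows from Theorem 12. ∎

**Corollary 22** *On $\mathsf F$, every standard bisimulation invariant MSO property is μ-definable iff the class of these properties is closed under speculative knowledge.*

PROOF. This class is closed under the other operators of $\mathcal L^{SC\otimes}$. For action models, the update preserves standard bisimilarity and is MSO-definable on finitely many copies of the original model. If the class is also closed under $K_i^S$, each of its members satisfies condition (3) of Theorem 19. The converse follows from Theorem 9 and (F3). ∎

## 8. RELATED WORKS

The logics of [12] have no common knowledge, and there speculation adds no expressive power to explicit knowledge. The journal version [13] also treats equivalence relations with awareness introspection. Theorems 12 and 18 show that the contrast between static and dynamic logics found in [12] persists at the level of fixpoints. Actions remove exactly the restriction to awareness bisimulation invariance.

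D'Agostino and Hollenberg [9] proved that, over arbitrary Kripke models, propositional dynamic logic with bisimulation quantifiers has the power of the μ-calculus. French [15] studied such quantifiers over restricted model classes. Coding fixpoints by quantified atoms is their idea. Here the quantified atoms depend on the state, each quantifier comes with a modal step, and the witnesses may be required to be finite.

It is well known that two-way fixpoint logics lack the finite model property, and Example 1 adapts the usual example. Bojańczyk [4] decided whether a two-way alternating automaton accepts a finite graph. The folding of a tree with bounded ranks in Proposition 6 follows his approach.

For finite directed graphs, Colcombet, Doumane and Kuperberg [7] proved that bisimulation invariant MSO is the μ-calculus, after partial results in [2]. Their theorem needs no closure assumption, but it does not apply to a property that is invariant only on S5 models. Our classes $\mathcal K_n$ resemble their systems all of whose yields are accepted, and the duplication in Lemma 21 resembles their decomposition of contexts. The use of maximal consistent sets of rooted structures in Proposition 17 is close to the treatment of homomorphism-closed MSO classes in [3]. Characterizations over finite epistemic models are known for first-order logic [10], also in the presence of common knowledge [6].

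## 9. CONCLUSIONS AND FURTHER WORK

Given spare atoms, speculation and common knowledge express every μ-calculus property that respects the agents' awareness. With actions they express the whole μ-calculus. On finite S5 models no further bisimulation invariant property can be added while keeping the operators and staying within MSO. The proof uses MSO only to obtain finite index across cuts of one or two vertices.

We have not proved that every bisimulation invariant MSO property of finite S5 models is μ-definable. Corollary 22 shows that this question is equivalent to one about speculation. We have also not given axiomatizations. By Example 1, the logics of $\mathsf S$ and $\mathsf F$ will need different ones as soon as there are two agents.
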